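\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\mathbb{X}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\sprod}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Expressivity Theorem for\\ Selective State-Space Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Selective state-space models (SSMs) update a hidden state linearly, with coefficients that depend on the input. Muca Cirone, Orvieto, Walker, Salvi and Lyons described them as linear controlled differential equations and determined which functionals they approximate when the transition matrices are dense, Gaussian or diagonal. Their proof rests on the theory of the signature transform. We give a short elementary proof of the whole result. The repeated time integrals of the driving path determine it, and by the chain rule every polynomial in these integrals is computed exactly by a linear equation. With Stone--Weierstrass this settles the dense case, and the same lemma settles the diagonal case. For Gaussian weights, one Gram--Schmidt procedure replaces the moment expansions for products of random matrices and gives almost sure convergence.
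\end{abstract}

\section{Introduction}

State-space models such as S4 \cite{s4} and Mamba \cite{mamba} process a sequence through a recurrence that is linear in the hidden state, so they can be trained in parallel over time. In S4 the transition is fixed and a layer is a convolution. In Mamba the input selects the transition, and it is natural to ask how much this adds.

Muca Cirone et al.\ \cite{source} answered the question in the language of linear controlled differential equations (Linear CDEs). With dense matrices, the weight given at time $t$ to the input received at time $s$ can approximate any continuous function of the gate path between $s$ and $t$. Random Gaussian matrices with a trained readout do as well. With diagonal matrices the weight sees only the increment of the gate. These results underlie later work on structured transitions \cite{slice}.

\paragraph{Contributions} We reprove the main theorem of \cite{source} in its most general form (Theorem B.3 there, which covers Theorems 4.1--4.3). The outside results we use are the textbook facts in Appendix~\ref{app:facts}.
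\begin{enumerate}
\item We prove the dense case (Thm.~\ref{thm:dense}) from variation of constants, the chain rule and Stone--Weierstrass. The proof has no signatures, shuffle products, tensor algebra or series to truncate.
\item We obtain the diagonal case (Thm.~\ref{thm:diag}) from the same lemma.
\item We prove the random case (Thm.~\ref{thm:random}) without computing any moment of a product of random matrices. The conclusion holds almost surely, for all targets at once.
\end{enumerate}

\section{SSMs as Linear CDEs}

\subsection{Linear CDEs}

We work in the setting of \cite[Appendix B]{source}. Let $C_{1,0}(\R^d)$ be the space of absolutely continuous paths $\gamma:[0,1]\to\R^d$ with $\gamma_0=0$, normed by $\norm{\gamma}=\int_0^1|\dot\gamma_r|\,dr$. Here $|\cdot|$ is the Euclidean norm of a vector or the operator norm of a matrix. For $s\le t$, the \emph{window} $\gamma_{[s,t]}\in C_{1,0}(\R^d)$ is the path $r\mapsto\gamma_{t\wedge r}-\gamma_{s\wedge r}$. Its derivative is $\mathbf 1_{[s,t]}\dot\gamma$.

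Fix a compact topological space $\bX$ of inputs and three continuous maps on it, the \emph{gates}
\[
X\mapsto X_0\in\R^{d_0},\qquad X\mapsto\omega^X\in C_{1,0}(\R^{d_\omega}),\qquad X\mapsto\xi^X\in C_{1,0}(\R^{d_\xi}).
\]

\begin{definition}[Linear CDE]
Given $N\ge1$, matrices $A_1,\dots,A_{d_\omega}\in\R^{N\times N}$, $B\in\R^{N\times d_\xi}$ and $C\in\R^{N\times d_0}$, the hidden state is the solution of
\begin{equation}\label{eq:cde}
\boxed{\;dZ^X_t=\sum_{i=1}^{d_\omega}A_iZ^X_t\,d\omega^{X,i}_t+B\,d\xi^X_t,\qquad Z^X_0=CX_0.\;}
\end{equation}
An \emph{output} is a map $(X,t)\mapsto\sprod{v}{Z^X_t}$ with $v\in\R^N$.
\end{definition}

For S4 one has $\omega^X_t=t$, while for Mamba $\omega^X$ accumulates the input-dependent step sizes. Taking $d_0=1$ and $X_0\equiv1$ gives an input-independent initial state $Z_0=C$, which is the version in the body of \cite{source}.

\subsection{Known proofs and related ideas}\label{sec:known}

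\paragraph{Signatures.} The proof in \cite{source} expands $Z^X$ in the signature of $\omega^X$ and passes to an associated reproducing kernel Hilbert space. It then quotes the universal approximation theorem for signatures, which depends on the shuffle identity and on uniqueness of the signature. Finally, following \cite{kidger}, it realizes a truncated expansion on the truncated tensor algebra. The uniqueness step has an elementary proof by polynomial moments \cite[Lemma 2.6]{cgs}, but the other steps remain. We borrow that moment argument and show that the rest of the signature can be discarded. The use of $t$ and $t^2$ to locate a window comes from \cite{source}, as does the use of exponentials in the diagonal case.

\paragraph{Bilinear systems.} The ingredients of our deterministic argument are classical. Fliess \cite{fliess} and Sussmann \cite{sussmann} proved universality of bilinear systems by showing that their outputs form a separating algebra. Linear filters with a polynomial readout are universal \cite{porter,boydchua}, and storing a history through polynomial moments is the principle of HiPPO \cite{hippo}. Linearizing an equation by passing to monomials goes back to Carleman \cite{carleman} and, for bilinear systems, to Brockett \cite{brockett}. The closest recent construction is the exponentially weighted signature of Bloch et al.\ \cite{ews}. Its first level can hold the moments we use, and its higher levels contain their products. That is shown by identifying it with the signature of a reweighted path, a step we do not need.

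\paragraph{Random weights.} The idea of reading out along almost orthogonal vectors is due to \cite{randsig,source}, and we keep it. The difficulty lies in proving the orthogonality. In \cite{source} it is imported from the Isserlis computations of \cite[Appendix C]{nsk}. Cass and Turner \cite{cassturner} gave a shorter proof of the corresponding trace limits, valid beyond the Gaussian case, by counting walks on graphs for the mean and for the second moment. We instead expose a Gaussian matrix one direction at a time, a device familiar from tridiagonalization \cite{trotter} and from message passing \cite{bolthausen,bm}.

\section{Expressivity of Linear CDEs}

The three theorems below are due to \cite{source}, apart from the almost sure statement in Theorem~\ref{thm:random}. Complete proofs are in Appendix~\ref{app:proofs}.

\subsection{The closure for dense and random weights}

\begin{theorem}\label{thm:dense}
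Suppose that $\omega^{X,1}_t=t$ and $\omega^{X,2}_t=t^2$. Let
\begin{equation}\label{eq:target}
F(X,t)=\Psi(\omega^X_{[0,t]})\cdot X_0+\int_0^t\Phi(\omega^X_{[s,t]})\cdot d\xi^X_s,
\end{equation}
where $\Psi:C_{1,0}(\R^{d_\omega})\to\R^{d_0}$ and $\Phi:C_{1,0}(\R^{d_\omega})\to\R^{d_\xi}$ are continuous. For every $\epsilon>0$ there are $N,A_i,B,C,v$ with
\begin{equation}\label{eq:approx}
\sup_{(X,t)\in\bX\times[0,1]}\big|F(X,t)-\sprod{v}{Z^X_t}\big|\le\epsilon .
\end{equation}
Conversely, every output is exactly of the form \eqref{eq:target}.
\end{theorem}

Only the readout has to be adapted to $F$.

\begin{theorem}\label{thm:random}
Keep the hypotheses of Theorem~\ref{thm:dense}. For each $N$, draw the entries of the $A_i$ from $\mathcal N(0,1/N)$ and those of $B,C$ from $\mathcal N(0,1)$, all independently. For every $F$ of the form \eqref{eq:target} and every $\epsilon>0$,
\[
\lim_{N\to\infty}\mathbb P\big[\,\exists v\in\R^N:\ \eqref{eq:approx}\text{ holds}\,\big]=1 .
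\]
Moreover, under any coupling of the draws for different $N$, almost surely
$\inf_v\sup_{X,t}|F(X,t)-\sprod{v}{Z^X_t}|\to0$ for all such $F$.
\end{theorem}

\subsection{The Diagonal Case}

\begin{theorem}\label{thm:diag}
Let the gates be arbitrary continuous gates, and let
\begin{equation}\label{eq:diagtarget}
F(X,t)=\psi(\omega^X_t)\cdot X_0+\int_0^t\phi(\omega^X_t-\omega^X_s)\cdot d\xi^X_s,
\end{equation}
where $\psi:\R^{d_\omega}\to\R^{d_0}$ and $\phi:\R^{d_\omega}\to\R^{d_\xi}$ are continuous. For every $\epsilon>0$, the bound \eqref{eq:approx} can be achieved with diagonal $A_i$. Conversely, every output with diagonal $A_i$ is exactly of the form \eqref{eq:diagtarget}.
\end{theorem}

\subsection{Proof Idea -- Polynomials of moments}

Targets and outputs are both integrals of a kernel against $X_0$ and $d\xi^X$, so it is enough to approximate kernels. Take one channel $w$ of the gate, fix $s$, and put $a_t=w_t-w_s$ and $b_t=\int_s^ta_r\,dr$. Then
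\[
da=dw,\qquad db=a\,dt,\qquad d(a^2)=2a\,dw,\qquad d(ab)=b\,dw+a^2\,dt,\qquad d(b^2)=2ab\,dt .
\]
The degree never rises, so $(1,a,b,a^2,ab,b^2)$ solves a Linear CDE driven by $(t,w)$. The same is true for any degree and any number of time integrations. These repeated integrals are the polynomial moments of the window, and they determine it. Polynomials in them therefore approximate every continuous function of the window.

For random weights, the hidden state is a series in the vectors $A_{i_k}\cdots A_{i_1}c$, where $c$ is a column of $B$ or $C$. After scaling, each of them is the image, under one wide Gaussian matrix $G$, of a vector built from earlier ones. Now $G$ sends orthonormal vectors to independent Gaussian vectors, even when each is chosen after seeing the previous images. Almost orthonormality thus passes from each vector to the next, and the readout can extract the terms of the series one at a time.

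\section{Conclusions}

The closure of dense Linear CDEs follows from two facts: moments determine a path, and affine vector fields preserve the polynomials of bounded degree. The result for random weights needs in addition only the rotational invariance of the Gaussian law and a norm bound.

\textbf{Limitations.} As in \cite{source}, we obtain no bound on the width in terms of $\epsilon$. Our proof of Theorem~\ref{thm:random} is specific to the Gaussian law in its statement, whereas the moment method of \cite{cassturner} handles other laws too.

\appendix

\section{Standard Facts}\label{app:facts}

\begin{enumerate}
\item[(F1)] \emph{Linear ODEs} \cite[Appendix C]{sontag}. If $H$ and $f$ are integrable, then $\dot U=HU+f$ has a unique absolutely continuous solution for each initial value $U_s$. For $f=0$ it is the Picard series
\[
U_t=\sum_{k\ge0}\Big(\int_{s<r_1<\dots<r_k<t}H_{r_k}\cdots H_{r_1}\,dr\Big)U_s .
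\]

\item[(F2)] \emph{Stone--Weierstrass.} Let $f,y_1,y_2,\dots$ be continuous real functions on a compact space $D$. Suppose that the $y_k$ \emph{determine} $f$, meaning that $f(x)=f(x')$ whenever $y_k(x)=y_k(x')$ for all $k$. Then $f$ is a uniform limit of polynomials, each in finitely many $y_k$.

This is \cite[Theorem 7.32]{rudin} on the compact metrizable set $y(D)\subset\R^{\mathbb N}$. Indeed $f=g\circ y$, and $g$ is continuous because $g^{-1}(S)=y(f^{-1}(S))$ is compact for closed $S$.

\item[(F3)] \emph{Gaussian matrices} \cite[Corollary 5.35]{vershynin}. For $\tau\ge0$, an $N\times n$ matrix with independent $\mathcal N(0,1)$ entries has norm at most $\sqrt N+\sqrt n+\tau$ with probability at least $1-2e^{-\tau^2/2}$.
\end{enumerate}
The Picard series and (F3) are used only for Theorem~\ref{thm:random}.

\section{Expressivity}\label{app:proofs}

\subsection{Reduction to kernels}

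Put $m=d_0+d_\xi$, $E=[\,C\mid B\,]\in\R^{N\times m}$ and $D=\bX\times\{(s,t):0\le s\le t\le1\}$. The space $D$ is compact. The window $\omega^X_{[s,t]}$ is a continuous function on $D$, since
\[
\norm{\omega^{X'}_{[s',t']}-\omega^X_{[s,t]}}\le\norm{\omega^{X'}-\omega^X}+\int_{[s,t]\triangle[s',t']}|\dot\omega^X_r|\,dr .
\]
A \emph{kernel} is a continuous map $\kappa:D\to\R^{1\times m}$. Let $\mu^X$ be the $\R^m$-valued measure $(X_0\,\delta_0,\ d\xi^X)$ on $[0,1]$, and set $T\kappa(X,t)=\int_{[0,t]}\kappa(X,s,t)\,\mu^X(ds)$. The map $T$ is linear, and it is bounded because $\bX$ is compact:
\begin{equation}\label{eq:bounded}
\sup_{X,t}|T\kappa|\le\max_X\big(|X_0|+\norm{\xi^X}\big)\,\sup_D|\kappa| .
\end{equation}
The target \eqref{eq:target} is $T\kappa_F$ for the kernel $\kappa_F=(\Psi,\Phi)(\omega^X_{[s,t]})$. The target \eqref{eq:diagtarget} is $T\kappa_F$ for $\kappa_F=(\psi,\phi)(\omega^X_t-\omega^X_s)$.

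To write outputs in the same way, let $K^X_{s,t}\in\R^{N\times m}$ solve
\begin{equation}\label{eq:K}
K^X_{s,t}=E+\sum_i\int_s^tA_iK^X_{s,r}\,d\omega^{X,i}_r .
\end{equation}

\begin{lemma}[Variation of constants]\label{lem:voc}
There is a continuous map $U:C_{1,0}(\R^{d_\omega})\to\R^{N\times m}$ with $K^X_{s,t}=U(\omega^X_{[s,t]})$. Moreover $\sprod{v}{Z^X_t}=T(v^\top K)(X,t)$.
\end{lemma}

\begin{proof}
Let $U(\gamma)$ be the value at time $1$ of the solution of $dU=\sum_iA_iU\,d\gamma^i$ started at $E$. A window is constant outside $[s,t]$, so $K^X_{s,t}=U(\omega^X_{[s,t]})$. With $a=\sum_i|A_i|$, Gr\"onwall's inequality gives
\[
|U(\gamma)-U(\gamma')|\le a|E|\,e^{a(\norm{\gamma}+\norm{\gamma'})}\norm{\gamma-\gamma'},
\]
so $U$ is continuous. Now integrate \eqref{eq:K} against $\mu^X(ds)$ over $[0,t]$. By Fubini, $\tilde Z_t=\int_{[0,t]}K^X_{s,t}\,\mu^X(ds)$ satisfies
\[
\tilde Z_t=CX_0+B\xi^X_t+\sum_i\int_0^tA_i\tilde Z_r\,d\omega^{X,i}_r .
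\]
This is \eqref{eq:cde}, so $\tilde Z=Z^X$ by uniqueness.
\end{proof}

Call a kernel \emph{realizable} if it equals $v^\top K$ for some $N,A_i,E,v$. By \eqref{eq:bounded} and Lemma~\ref{lem:voc}, to approximate $F$ by outputs it suffices to approximate $\kappa_F$ uniformly by realizable kernels.

\subsection{Main Result -- Proof}

\begin{lemma}[Polynomials are realizable]\label{lem:poly}
Fix matrices $L_i\in\R^{n\times n}$ and vectors $\ell_i,y_*\in\R^n$. Let $y:D\to\R^n$ solve, as a function of $t$,
\begin{equation}\label{eq:affine}
dy=\sum_i(L_iy+\ell_i)\,d\omega^{X,i}_t,\qquad y(X,s,s)=y_* .
\end{equation}
Then $p(y)$ is realizable for every polynomial map $p:\R^n\to\R^{1\times m}$. If the $L_i$ are diagonal and the $\ell_i$ vanish, it is realizable with diagonal $A_i$.
\end{lemma}

\begin{proof}
Let $\mathcal P$ be the space of polynomial maps $\R^n\to\R^{1\times m}$ of degree at most $\deg p$. Let $M(z)$ be the matrix whose rows are its monomial basis $z^\alpha e_j^\top$, so that $p=v^\top M$ for some $v$. The operators
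\[
V_i=\sum_{b=1}^n(L_iz+\ell_i)_b\,\frac{\partial}{\partial z_b}
\]
do not raise the degree, so $V_iM=A_iM$ for constant matrices $A_i$. By the chain rule,
\[
dM(y)=\sum_i(V_iM)(y)\,d\omega^{X,i}_t=\sum_iA_iM(y)\,d\omega^{X,i}_t .
\]
Thus $M(y)$ solves \eqref{eq:K} with $E=M(y_*)$, and $p(y)=v^\top K$. If the $L_i$ are diagonal and the $\ell_i$ vanish, each monomial is an eigenvector of each $V_i$, so the $A_i$ are diagonal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
For $k\ge0$ define the moments
\[
y_k(X,s,t)=\int_s^t\frac{(t-r)^k}{k!}\,d\omega^X_r\in\R^{d_\omega}.
\]
They are continuous on $D$ because the window is. They vanish at $t=s$, and since $\omega^{X,1}_t=t$,
\[
dy_0=d\omega^X_t,\qquad dy_k=y_{k-1}\,d\omega^{X,1}_t\quad(k\ge1).
\]
So $(y_0,\dots,y_k)$ solves an equation of the form \eqref{eq:affine}. By Lemma~\ref{lem:poly}, every polynomial in the moments with values in $\R^{1\times m}$ is realizable.

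The moments determine the window. Indeed, the first two coordinates of $y_0$ are $t-s$ and $t^2-s^2$. If $t-s=0$, the window is zero. Otherwise these coordinates give $t+s$, hence $s$ and $t$. The moments then give the integral of $\dot\omega^X$ over $[s,t]$ against every polynomial, and so, by Weierstrass, against every continuous function. This fixes $\dot\omega^X$ almost everywhere on $[s,t]$.

Hence the moments determine $\kappa_F$. By (F2), applied to each coordinate, $\kappa_F$ is a uniform limit of realizable kernels, which proves \eqref{eq:approx}. The converse is Lemma~\ref{lem:voc} with $(\Psi,\Phi)=v^\top U$.
\end{proof}

\begin{remark}
In this construction $V_i=\partial/\partial y_0^i$ for $i\ge2$, so $A_2,\dots,A_{d_\omega}$ commute with one another. Full expressivity therefore requires non-commutativity only with the matrix $A_1$ of the time channel.
\end{remark}

\subsection{The Diagonal Case}

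\begin{proof}[Proof of Theorem~\ref{thm:diag}]
The continuous functions $y^i=\exp(\omega^{X,i}_t-\omega^{X,i}_s)$ determine $\omega^X_t-\omega^X_s$, hence $\kappa_F$. They equal $1$ at $t=s$ and solve $dy^i=y^i\,d\omega^{X,i}_t$. By (F2) and Lemma~\ref{lem:poly}, $\kappa_F$ is a uniform limit of kernels realizable with diagonal $A_i$.

Conversely, for diagonal $A_i$ the solution of \eqref{eq:K} is $\exp\big(\sum_iA_i(\omega^{X,i}_t-\omega^{X,i}_s)\big)E$. By Lemma~\ref{lem:voc}, the output is \eqref{eq:diagtarget} with $(\psi,\phi)(z)=v^\top\exp\big(\sum_iz_iA_i\big)E$.
\end{proof}

\subsection{Random Weights}

Put the draws for all $N$ on one probability space, and omit $N$ from the notation. All limits are as $N\to\infty$. A family of vectors $w_k$, depending on $N$, is \emph{asymptotically orthonormal} if $\sprod{w_k}{w_l}\to\delta_{kl}$ for all $k,l$.

For a word $I=i_1\cdots i_k$ in the letters $1,\dots,d_\omega$, write $|I|=k$ and $A_I=A_{i_k}\cdots A_{i_1}$, with $A_\emptyset=\Id$. Define
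\[
u_{I,j}=N^{-1/2}A_IEe_j\quad(1\le j\le m),\qquad
G=\big[\,N^{-1/2}E\mid A_1\mid\cdots\mid A_{d_\omega}\,\big].
\]
The matrix $G$ has size $N\times(m+d_\omega N)$ and independent $\mathcal N(0,1/N)$ entries.

\begin{lemma}\label{lem:orth}
Almost surely, $\Lambda=\sup_N|G|$ is finite and the $u_{I,j}$ are asymptotically orthonormal.
\end{lemma}

\begin{proof}
The first claim follows from (F3) with $\tau=\sqrt N$ and Borel--Cantelli.

List the $u_{I,j}$ as $u_1,u_2,\dots$ in order of word length, and write $u_k=Gx_k$ as follows. For $u_k=u_{\emptyset,j}$, let $x_k$ be the $j$-th standard basis vector. For $u_k=u_{Ii,j}=A_iu_{I,j}$, let $x_k$ equal $u_{I,j}$ in the block belonging to $A_i$ and zero elsewhere. Then $x_k$ is a function of $u_1,\dots,u_{k-1}$. Vectors in different blocks are orthogonal, and no $u_l$ is placed twice in the same block. Therefore
\begin{equation}\label{eq:step}
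u_1,\dots,u_{k-1}\text{ asymptotically orthonormal}\ \Longrightarrow\ x_1,\dots,x_k\text{ asymptotically orthonormal}.
\end{equation}

It suffices to treat $u_1,\dots,u_n$ for a fixed $n$, with $N\ge n$. Apply Gram--Schmidt to $x_1,\dots,x_n$ to get orthonormal $q_1,\dots,q_n$. If $x_k$ lies in the span of $q_1,\dots,q_{k-1}$, use in its place the first standard basis vector outside that span. Put $g_k=Gq_k$. Since $u_k=\sum_{l\le k}\sprod{x_k}{q_l}g_l$, induction shows that $x_k$ and $q_k$ are Borel functions of $g_1,\dots,g_{k-1}$.

\smallskip
\emph{Step 1: the $g_k$ are independent with law $\mathcal N(0,\Id/N)$.}
Let $\Pi_k$ be the orthogonal projection onto $\{q_1,\dots,q_k\}^\perp$, and let $G'$ be an independent copy of $G$. Suppose that, given $g_1,\dots,g_{k-1}$, the matrix $G\Pi_{k-1}$ is distributed as $G'\Pi_{k-1}$. This holds for $k=1$. Under this conditioning $q_k$ and $\Pi_k$ are fixed, with $\Pi_{k-1}q_k=q_k$ and $\Pi_{k-1}\Pi_k=\Pi_k$. So $(g_k,G\Pi_k)$ is distributed as $(G'q_k,G'\Pi_k)$. The two members of the latter pair are jointly Gaussian and uncorrelated, hence independent, and the first has law $\mathcal N(0,\Id/N)$. Thus $g_k$ has this law and is independent of its predecessors, and the supposition holds for $k+1$.

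It follows that $\sprod{g_k}{g_l}-\delta_{kl}$ is an average of $N$ independent centred variables, whose common law has finite fourth moment and does not depend on $N$. The fourth moment of the average is $O(N^{-2})$, which is summable. So almost surely $g_1,\dots,g_n$ are asymptotically orthonormal. Fix an outcome for which this holds and $\Lambda<\infty$.

\smallskip
\emph{Step 2: $|x_k-q_k|\to0$ and $|u_k-g_k|\to0$ for $k\le n$.}
Assume both limits for all indices below $k$. Then $u_1,\dots,u_{k-1}$ are asymptotically orthonormal. By \eqref{eq:step}, $|x_k|\to1$ and $\sprod{x_k}{q_l}=\sprod{x_k}{x_l}+o(1)\to0$ for $l<k$. Hence Gram--Schmidt moves $x_k$ by $o(1)$, that is, $|x_k-q_k|\to0$. Finally $|u_k-g_k|\le\Lambda|x_k-q_k|\to0$.

So $u_1,\dots,u_n$ are asymptotically orthonormal, because $g_1,\dots,g_n$ are.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
For any parameters, the Picard series of \eqref{eq:K} reads
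\begin{equation}\label{eq:picard}
K=\sum_JA_JE\,S^J,\qquad
S^{j_1\cdots j_k}(X,s,t)=\int_{s<r_1<\dots<r_k<t}\dot\omega^{X,j_1}_{r_1}\cdots\dot\omega^{X,j_k}_{r_k}\,dr,
\end{equation}
with $S^\emptyset=1$. Let $R=\max_X\norm{\omega^X}$. The integrand is bounded by the symmetric function $\prod_b|\dot\omega^X_{r_b}|$, so $|S^J|\le R^{|J|}/|J|!$. There are $d_\omega^k$ words of length $k$, so \eqref{eq:picard} converges uniformly on $D$.

Fix an outcome as in Lemma~\ref{lem:orth}, and let $K^N$ be the solution of \eqref{eq:K} for the random parameters of width $N$. Let $\mathcal R$ be the set of bounded maps $\kappa:D\to\R^{1\times m}$ such that
\[
\inf_{v\in\R^N}\sup_D|\kappa-v^\top K^N|\longrightarrow0 .
\]
For each $N$ the left side is a seminorm in $\kappa$, bounded by $\sup_D|\kappa|$. Hence $\mathcal R$ is a linear space closed under uniform limits.

Take $v=N^{-1/2}u_{I,j}$. By \eqref{eq:picard}, $v^\top K^N=\sum_{J,l}\sprod{u_{I,j}}{u_{J,l}}\,S^Je_l^\top$, so
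\[
\sup_D\big|v^\top K^N-S^Ie_j^\top\big|\le\sum_{J,l}\big|\sprod{u_{I,j}}{u_{J,l}}-\delta_{IJ}\delta_{jl}\big|\,\frac{R^{|J|}}{|J|!}.
\]
Each term tends to zero by Lemma~\ref{lem:orth}. It is also at most $(\Lambda^{|I|+|J|+2}+1)R^{|J|}/|J|!$, which is summable over $(J,l)$. By dominated convergence, $S^Ie_j^\top\in\mathcal R$ for all $I$ and $j$.

By \eqref{eq:picard}, every realizable kernel is a uniform limit of linear combinations of the $S^Ie_j^\top$, so it lies in $\mathcal R$. By the proof of Theorem~\ref{thm:dense}, so does $\kappa_F$ for every $F$ of the form \eqref{eq:target}. Now \eqref{eq:bounded} and Lemma~\ref{lem:voc} give the almost sure statement. Almost sure convergence implies convergence in probability, which gives the stated limit.
\end{proof}

\end{document}
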